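\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newtheorem*{example*}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks
\begin{document}
\title{Bits, Qubits, and the Two-Hop Relay Channel\\at Finite Blocklength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $n$ uses of a classical-quantum channel of capacity $C$, one can send $nC-O(\sqrt n)$ bits at any fixed error probability. We study two such channels of equal capacity, joined by a causal relay with unlimited quantum memory, without feedback or preshared entanglement. Under a condition on the first channel, we prove that the loss relative to $nC$ has order $n^{2/3}$, up to a logarithmic factor. The condition holds for full-rank outputs, for all binary-input channels of capacity below one bit, and for all finite constellations of coherent states. If a fraction $q$ of the second hop is exchanged for noiseless qubits of the same classical capacity, the loss has order $\min\{n^{2/3},\sqrt{n/q}\}$, again up to a logarithmic factor. Thus any fixed fraction of qubits restores the square-root law, although the message is classical and the capacity is unchanged.
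\end{abstract}

\section{Introduction}
The basic fact of finite blocklength information theory is that capacity is approached at a square-root rate. For a classical-quantum (c-q) channel of capacity $C$, the largest number of messages that can be sent in $n$ uses with error probability $\eps\in(0,1)$ satisfies
\begin{equation}\label{eq:normal}
\log M^*=nC+O(\sqrt n),
\end{equation}
and the coefficient of $\sqrt n$ is determined by the channel dispersion~\cite{PPV,TT}.

Ding, Gharibyan, Hayden, and Walter~\cite{DGHW} gave finite blocklength bounds for the c-q relay channel. Their schemes, like the classical ones~\cite{CEG}, divide time into $b$ blocks, with the relay one block behind the sender. The lag wastes $n/b$ channel uses, and decoding $b$ blocks separately costs about $\sqrt{nb}$ bits. No choice of $b$ brings the sum below order $n^{2/3}$. They list converses as the most evident open problem, and they ask whether a relay gains by keeping a quantum system between rounds. Indeed, a quantum relay might postpone its measurements, measure weakly, or never decode at all.

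We prove that for two hops of equal capacity, with a mild condition on the first, no such strategy avoids a loss of order $n^{2/3}$. Hence \eqref{eq:normal} fails, and the multihop scheme is optimal up to a factor $(\log n)^{1/3}$ in the loss. This includes first hops with linearly independent, nonorthogonal pure outputs, where the relay receives no classical noise.

We also show that the loss depends on whether the relay \emph{transmits} classically. Suppose that a fraction $q$ of the second hop is replaced by noiseless qubits, keeping the capacity fixed. The relay can then store unused transmission time as entanglement and recover it later by superdense coding. This reduces the loss to about $\sqrt{n/q}$, and our converse shows that this trade-off is optimal up to a logarithmic factor. On a single link, in contrast, a qubit is no better than a bit for classical messages, even in one shot~\cite{FW}.

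The converse compares two consequences of being close to capacity. In most windows of time, the average state received by the relay is close in relative entropy to a product state. The relay must nevertheless extract from that window a classical outcome that is informative and almost determined by the message. We show that these requirements conflict by order $\sqrt\ell$ bits in a window of length $\ell$. To do so we apply a channel so weak that no codeword notices it, but which contracts every informative measurement operator.

Achievable rates for quantum relay channels were also obtained in~\cite{SWV,Pereg}. In the assist-forward scheme of~\cite{Pereg}, the sender distributes entanglement to the other two parties to raise the rate. For classical relays, Tan~\cite{Tan} studied how error exponents depend on the number of blocks and gave a converse of cutset type. Fong and Tan~\cite{FT} bounded the second-order term of the Gaussian degraded relay channel, with orders that do not match. Ling and Scarlett~\cite{LS} showed that one hop and two identical hops have the same zero-rate exponent. We borrow the idea of perturbing the channel in a single window from the fixed-delay converses of Pinsker and Sahai~\cite{Sahai}. The idea of charging a relay for the noise in its output comes from converses for the primitive relay channel~\cite{LO}. That one qubit of superdense coding can be sent before the message is known was observed by Bennett and Wiesner~\cite{BW}.

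Section~\ref{sec:prelim} collects notation and point-to-point estimates. Section~\ref{sec:main} describes the model and states the result. Section~\ref{sec:codes} gives the coding schemes, Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Alphabets are finite, Hilbert spaces are finite dimensional, and $\log$ has base 2. Implicit constants depend only on the channels and on fixed error parameters. We write $\{A>\lambda\}$ for a spectral projector.

\smallskip\noindent\textbf{Classical-quantum channels:}
A c-q channel $x\mapsto\rho_x$ sends a word to the corresponding product state, which we also denote by $\rho_x$. We take its output space $B$ to be spanned by the supports of the $\rho_x$. If $C$ is its capacity, the optimal average output $\sigma$ satisfies $D(\rho_x\Vert\sigma)\le C$ for every letter $x$~\cite{SW}. In particular $\sigma$ is invertible. For a random word $X$ of length $s$ with average output $\omega$,
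\begin{equation}\label{eq:golden}
I(X;B^s)+D(\omega\Vert\sigma^{\ot s})=\EE D(\rho_X\Vert\sigma^{\ot s})\le sC.
\end{equation}

\noindent\textbf{Point-to-point codes:}
For every length $\ell$ and every $e\in(0,1/2]$, there is a code with maximal error at most $e$ that carries a whole number of bits no smaller than
\begin{equation}\label{eq:onehop}
\ell C-O\big(\sqrt{\ell\log(1/e)}+1\big).
\end{equation}
Indeed, random codes of size $M$ have average error at most $4\cdot2^{-s(\ell I_{1-s}-\log M)}$ for $s\in(0,1/2]$~\cite{Hayashi}. Here $I_{1-s}=C-O(s)$ is the Petz--R\'enyi divergence of order $1-s$ between the optimal input-output state and the product of its marginals. Take $s=\sqrt{\log(1/e)/\ell}$ and discard the worse half of the codewords. If this $s$ exceeds $1/2$, then \eqref{eq:onehop} is trivial.

\smallskip\noindent\textbf{Typicality bounds:}
The following estimates are of a known kind. Part (b) is a c-q form of a theorem of Polyanskiy and Verd\'u~\cite{PV} (see~\cite{BDR}), and part (c) is an image-size bound (compare~\cite{CDR}). We prove them in the Appendix.

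\begin{lem}\label{lem:typ}
Fix a c-q channel and $\delta\in(0,1)$. There is $a=O(\sqrt n)$ such that the following hold for words of length $s\le n$.
\begin{enumerate}
\item[(a)] Every $\rho_x$ is within $\delta/2$ in trace norm of a subnormalized state $\tilde\rho_x\le2^{sC+a}\sigma^{\ot s}$.
\item[(b)] If a POVM identifies each of $M$ codewords with probability at least $\delta$, their average output $\omega$ satisfies
\[D(\omega\Vert\sigma^{\ot s})\le sC-\log M+a.\]
\item[(c)] Let $X$ be a random word, let $\mu_x$ be states on a further system $V$, and let $0\le Q\le I$ satisfy $\tr[(\rho_X\ot\mu_X)Q]\ge\delta$ almost surely. Then
\[I(X;B^s)\le sC+\log\tr[(\sigma^{\ot s}\ot I_V)Q]+a.\]
\end{enumerate}
\end{lem}

\section{The Finite Blocklength Cost of Relaying}\label{sec:main}
The \emph{first hop} is a c-q channel $x\mapsto\rho_x$ from the sender to the relay, with output $B$ and optimal average output $\sigma$. The \emph{link} is a c-q channel $u\mapsto\tau_u$ from the relay to the receiver, with output $B'$ and optimal average output $\xi$. Both have capacity $C>0$.

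Fix $q\in[0,1]$. In each of $n$ rounds the sender transmits one letter of a codeword $x(m)$. By the end of round $t$, the relay has used the link $\lfloor(1-q)t\rfloor$ times and has sent $\lfloor qtC\rfloor$ noiseless qubits. Its transmission in round $t$ is produced by an arbitrary quantum operation on its memory, which holds whatever it has kept from the first $t-1$ rounds. The size of the memory is unrestricted. After round $n$ the receiver measures all its systems jointly. There is no feedback and no preshared entanglement.

Let $M^*(n,\eps,q)$ be the largest number of equiprobable messages that can be sent with average error at most $\eps$. For $q=0$ this is the model of~\cite{DGHW} for the relay channel $(x,u)\mapsto\rho_x\ot\tau_u$.

Some assumption on the first hop is necessary, since two noiseless bit channels lose only one bit. Let $\mathcal J$ be the algebra of operators on $B$ that map the support of each $\rho_x$ into itself. We call the first hop \emph{attenuable} if only multiples of the identity commute with both $J$ and $J^\dagger$ for all $J\in\mathcal J$. Each of the following conditions suffices.
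\begin{enumerate}
\item \emph{The supports share a nonzero vector $\psi$.} Then $\mathcal J$ contains every $|\psi\rangle\langle\phi|$, and these operators and their adjoints generate all matrices. This covers full-rank outputs and erasure channels.
\item \emph{The supports are linearly independent and cannot be divided into two mutually orthogonal groups.} An operator commuting with $\mathcal J$ then acts as a scalar on each support. If it is Hermitian, which we may assume, the scalars agree on nonorthogonal supports and hence everywhere. This covers all finite constellations of coherent states.
\end{enumerate}
Every binary-input channel with $C<1$ satisfies one of the two conditions.

\begin{thm}[Cost of relaying]\label{thm:main}
Let the first hop and the link have equal capacity $C>0$, and let $\eps\in(0,1)$. There are $c,c',n_0>0$, depending only on the two channels and $\eps$, such that for all $n\ge n_0$ and $q\in[0,1]$ the loss $\Delta=nC-\log M^*(n,\eps,q)$ satisfies
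\begin{equation}\label{eq:upper}
\Delta\le c'\min\Big\{n^{2/3}(\log n)^{1/3},\ \sqrt{\tfrac nq\log\tfrac2q}\Big\}.
\end{equation}
If the first hop is attenuable, then also
\begin{equation}\label{eq:lower}
\Delta\ge c\min\Big\{n^{2/3},\ \sqrt{\tfrac nq}\Big\}-c'\sqrt n.
\end{equation}
For $q=0$ the second entry of each minimum is read as $+\infty$.
\end{thm}

\begin{remark*}
The constants do not depend on $q$, which may therefore vary with $n$. For an attenuable first hop and $q=n^{-\alpha}$, $\alpha>0$, the loss is $n^{\min\{2/3,(1+\alpha)/2\}+o(1)}$. So the exponent begins to improve once more than $n^{2/3}$ of the transmitted bits become qubits. For small fixed $q$, the loss is of order $\sqrt n$, with a coefficient between orders $q^{-1/2}$ and $q^{-1/2}\sqrt{\log(1/q)}$.
\end{remark*}

\begin{example*}
Let the first hop output the four coherent states $|\pm z\rangle,|\pm iz\rangle$. Its capacity moves continuously from $0$ towards $2$ as $|z|$ grows, so we can choose $z$ with $C=1$. A relay that sends one noiseless bit per round loses $\Omega(n^{2/3})$ bits. A relay that sends one noiseless qubit per round loses $O(\sqrt n)$.
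\end{example*}

\section{Coding Schemes}\label{sec:codes}
Both schemes divide time into slots and the message into packets. The relay decodes a packet at the end of one slot and forwards it during the next. Together they prove \eqref{eq:upper}.

\subsection{Multihop Scheme}
This is the scheme of~\cite{DGHW}. Use $b$ slots of length $\lfloor n/b\rfloor$ and $b-1$ packets, and treat each qubit as a bit. On both hops use the codes \eqref{eq:onehop} with $e=\eps/(2b)$. The total error is at most $\eps$, and the loss is $O(n/b+b+\sqrt{nb\log b})$. Taking $b=\lceil(n/\log n)^{1/3}\rceil$ gives the following.

\begin{prp}[Multihop]
Uniformly in $q\in[0,1]$, we have $\Delta\le O(n^{2/3}(\log n)^{1/3})$.
\end{prp}

For $q<n^{-1/2}$ this already proves \eqref{eq:upper}.

\subsection{Multihop Scheme with Stored Entanglement}
Assume $q\ge n^{-1/2}$. We let the slots first grow and then shrink geometrically. While they grow the relay has spare capacity, and while they shrink it has too little.

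\smallskip\noindent\textbf{Code}: Put
\[\lambda_j=\frac{nq}{2+q}(1+q)^{-|j|},\qquad j_0=\Big\lceil\frac{\log n}{\log(1+q)}\Big\rceil.\]
Then $\sum_{j\in\mathbb Z}\lambda_j=n$, and the terms with $|j|\ge j_0$ sum to at most $2$. For $|j|\le j_0$, slot $j$ consists of $\lfloor\lambda_j\rfloor$ rounds. It offers the relay $(1-q)\lambda_j-O(1)$ uses of the link and $qC\lambda_j-O(1)$ qubits. For $-j_0\le j<j_0$, packet $j$ is protected on both hops by codes \eqref{eq:onehop} with error $e_j=\eps/(8(1+|j|)^2)$.

\smallskip\noindent\textbf{Encoding}: The sender transmits packet $j$ in slot $j$.

\smallskip\noindent\textbf{Relay encoding}: For $0\le j<j_0$, choose a nonnegative integer $N_j=qC\lambda_{j+1}+O(1)$ that does not exceed the number of qubits in slot $-j$ or in slot $j+1$. In slot $-j$ the relay sends halves of $N_j$ Bell pairs. In slot $j+1$ it encodes two packet bits in each of the other halves and sends them. All remaining qubits carry one packet bit each, and the rest of each packet goes over the link.

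\smallskip\noindent\textbf{Decoding}: The receiver decodes the link slot by slot, measures the pairs in the Bell basis, and measures the other qubits in the computational basis.

\smallskip\noindent\textbf{Error analysis}: The error is at most $2\sum_je_j<\eps$. Apart from rounding and the correction in \eqref{eq:onehop}, slot $-j$ delivers $C\lambda_j-qC\lambda_{j+1}=C\lambda_{-j-1}$ bits, and slot $j+1$ delivers $(1+q)C\lambda_{j+1}=C\lambda_j$ bits. In both cases this equals the capacity of the first hop in the preceding slot. Packet $j$ can therefore carry $C\lambda_j-O(\sqrt{\lambda_j\log(1/e_j)}+1)$ bits. The loss is at most a constant times
\[j_0+\sqrt{nq}\sum_{j\ge0}(1+q)^{-j/2}\sqrt{\log(2+j)}.\]
By Jensen's inequality the sum is $O(q^{-1}\sqrt{\log(2/q)})$. Also $j_0=O(q^{-1}\log n)=O(\sqrt{n/q})$. This proves the following.

\begin{prp}[Stored entanglement]
For $n^{-1/2}\le q\le1$, we have $\Delta\le O(\sqrt{(n/q)\log(2/q)})$.
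\end{prp}

\section{Proof of the Converse}\label{sec:converse}
We first state a lemma about a single window of $\ell$ rounds and deduce \eqref{eq:lower} from it. We then prove the lemma.

Let $R$ be a system containing a classical label $y$. For each $y$, let $\{E_{v|y}\}_v$ be a POVM on the corresponding block of $RB^\ell$. A random message $m$ determines a word $x(m)$ of length $\ell$, a subnormalized state $\alpha_m$ on $R$, and sets $W(m,y)$ of at most $2^k$ outcomes each. Put
\[\varrho_m=\alpha_m\ot\rho_{x(m)},\qquad F_m=\bigoplus_y\sum_{v\in W(m,y)}E_{v|y}.\]

\begin{lem}[Window lemma]\label{lem:window}
Let the first hop be attenuable and let $p\in(0,1)$. There are $p',c_1,\ell_0>0$, depending only on the first hop and $p$, with the following property. Suppose that $\ell\ge\ell_0$,
\begin{align}
\EE\tr[\varrho_mF_m]&\ge p,\label{eq:true}\\
\EE\tr[(\alpha_m\ot\nu)F_m]&\le2^{-C\ell/2}\label{eq:fake}
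\end{align}
for every fixed state $\nu$ on $B^\ell$. Then some projector $P$ on $RB^\ell$ satisfies
\[\EE\tr[\varrho_mP]\ge p',\qquad\tr[(\beta\ot\sigma^{\ot\ell})P]\le2^{k-c_1\sqrt\ell}\]
for every state $\beta$ on $R$.
\end{lem}

In words, \eqref{eq:true} says that the message predicts the outcome up to $k$ bits, and \eqref{eq:fake} says that a predicted outcome cannot be produced from the memory $R$ alone.

\subsection{From the Window Lemma to the Converse}
\begin{proof}[Proof of \eqref{eq:lower}]
Fix a code with $M$ messages and error at most $\eps$, and put $\delta=(1-\eps)/4$. Let $U$ be the relay's word of $n'=\lfloor(1-q)n\rfloor$ link inputs. Let $V$ consist of all its transmitted qubits, so that $\dim V\le2^{qnC}$. Write $\mu_{m,u}$ for the state of $V$ given the message $m$ and $U=u$, and $\{Q_m\}$ for the decoder.

At least $2\delta M$ messages are decoded correctly with probability at least $2\delta$. By Markov's inequality, at least $\delta M$ of these also satisfy
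\begin{equation}\label{eq:small}
\tr[(\xi^{\ot n'}\ot I_V)Q_m]\le2^{qnC}/(\delta M).
\end{equation}
From now on $m$ is uniform on the set $\mathcal M$ of messages with both properties. Let $A_m$ be the set of possible relay words $u$ with $\tr[(\tau_u\ot\mu_{m,u})Q_m]\ge\delta$. Then $\Pr(U\in A_m)\ge\delta$. As in~\cite{TW}, we also use a conditioned law: $\widetilde\Pr$ is the law of $(m,U)$ given $U\in A_m$.

Set
\[K=nC-\log M+c_0\sqrt n,\qquad\ell=\lceil4(K/C+qn)\rceil,\]
where $c_0$ is large enough to absorb the $O(\sqrt n)$ terms below. By Lemma~\ref{lem:typ}(b) we may also ensure $K\ge\sqrt n$. We will show that
\begin{equation}\label{eq:goal}
K=\Omega(n/\sqrt\ell).
\end{equation}
This gives $K=\Omega(n^{2/3})$ if $K\ge qn$, and $K=\Omega(\sqrt{n/q})$ otherwise, which is \eqref{eq:lower}. If $\ell>n$, then \eqref{eq:goal} follows from $K\ge\sqrt n$. Otherwise divide time into $b=\lfloor n/\ell\rfloor$ consecutive windows of length $\ell$ and a remainder.

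\smallskip\noindent\textbf{Choice of a window}:
Let $\omega_t$ be the average output of the first hop in the first $t$ rounds. For the $j$th window, which starts after round $t=(j-1)\ell$, put
\[r_j=D(\omega_{t+\ell}\Vert\omega_t\ot\sigma^{\ot\ell}).\]
This equals $D(\omega_{t+\ell}\Vert\sigma^{\ot(t+\ell)})-D(\omega_t\Vert\sigma^{\ot t})$. The relay, the second hop and the decoder together form a POVM on $B^n$. Hence Lemma~\ref{lem:typ}(b) gives $\sum_jr_j\le K$.

We may merge link inputs with equal outputs, so assume that the $\tau_u$ are distinct. Fix $\eta>0$ so small that a Hamming ball of radius $\eta\ell$, among relay words of any one length up to $\ell$, has at most $2^{C\ell/4}$ elements. For some constant $L$, a measurement on $L$ copies of $\tau_u$ identifies the letter $u$ with error at most $\eta/8$. Let $\Lambda$ be the resulting classical channel, applied letter by letter, and let $\hat U$ be its output on $U$.

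Under $\widetilde\Pr$, subadditivity of entropy, Lemma~\ref{lem:typ}(c) and \eqref{eq:small} give
\[I(U;\hat U|m)\le L\,I(U;B'^{\,n'}|m)\le LK.\]
Let $U_j$ and $U_{<j}$ be the link inputs in and before window $j$, and put $k_j=I(U_j;\hat U_j|m,U_{<j})$, again under $\widetilde\Pr$. Since $\Lambda$ is memoryless, $H(\hat U_j|m,U_{<j})\le H(\hat U_j|m,\hat U_{<j})$. The chain rule then gives $\sum_jk_j\le LK$. Fix a window $j$ with
\begin{equation}\label{eq:good}
r_j+k_j\le(L+1)K/b=O(K\ell/n).
\end{equation}

\noindent\textbf{An outcome that the message predicts}:
We round $U_j$ by the exponential sampling used in~\cite{LEG}. Attach independent exponential variables $Z_v$ of mean one to the words $v$ of the same length as $U_j$. Let $\phi(u)$ minimize $Z_v/\Lambda(v|u)$. Then $\phi(u)$ has law $\Lambda(\cdot|u)$, and the minimum is exponential of mean one.

Let $\bar\Lambda$ be the law of $\hat U_j$ given $(m,U_{<j})$ under $\widetilde\Pr$. Put $v=\phi(U_j)$ and $k=8k_j+14$. By Markov's inequality, each of the following has probability at least $7/8$ over $\widetilde\Pr$ and $Z$:
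\begin{enumerate}
\item $v$ is within Hamming distance $\eta\ell$ of $U_j$;
\item $\log(\Lambda(v|U_j)/\bar\Lambda(v))\le k-6$;
\item $Z_v\le8\Lambda(v|U_j)$;
\item $\{v':Z_{v'}\le2^{k-3}\bar\Lambda(v')\}$ has at most $2^k$ elements.
\end{enumerate}
For item 2 we used that the positive part of the logarithm has mean at most $k_j+1$. Fix values of the $Z_v$ for which all four hold with $\widetilde\Pr$-probability at least $1/2$.

For a value $y$ of $U_{<j}$, let $W(m,y)$ consist of those elements of the set in item 4 that lie within distance $\eta\ell$ of some $u$ such that $(y,u)$ is a prefix of a word in $A_m$. Take $W(m,y)$ empty if item 4 fails or if $\widetilde\Pr(m,y)=0$. Under the original law,
\begin{equation}\label{eq:predict}
\Pr\big(\phi(U_j)\in W(m,U_{<j})\big)\ge\delta/2.
\end{equation}

Up to the start of the window, the relay implements a channel $\mathcal R$ from $B^t$ to a system $R$ consisting of $y$ and its memory. Given $y$, the value $\phi(U_j)$ is the outcome of a POVM $\{E_{v|y}\}$ on $RB^\ell$. Here the transmitted qubits are traced out.

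Take $p=\delta/4$, with $p'$ as in Lemma~\ref{lem:window}. By Lemma~\ref{lem:typ}(a), the first $t$ outputs for message $m$ are within $\min\{\delta/4,p'/2\}$ in trace norm of a subnormalized state $\tilde\rho_m\le2^{tC+O(\sqrt n)}\sigma^{\ot t}$. Put $\alpha_m=\mathcal R(\tilde\rho_m)$. Then \eqref{eq:predict} implies \eqref{eq:true}.

\smallskip\noindent\textbf{The memory alone does not suffice}:
Fix $(y,u)$, and suppose that it is a prefix of a word in $A_m$. The rest of that word has some length $s\le n-t-\ell$. Applying Lemma~\ref{lem:typ}(a) to it, and bounding the state of $V$ by $I_V$, we get
\[\delta/2\le2^{sC+O(\sqrt n)}\tr[(\tau_{(y,u)}\ot\xi^{\ot s}\ot I_V)Q_m].\]
The traces sum over $m$ to at most $\dim V$. Hence at most $2^{(n-t-\ell)C+qnC+O(\sqrt n)}$ messages admit the prefix $(y,u)$. For given $y$ and $v$, at most $2^{C\ell/4}$ times as many messages have $v\in W(m,y)$, and this number bounds $\norm{\sum_mF_m}_\infty$. Therefore
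\begin{align*}
\EE\tr[(\alpha_m\ot\nu)F_m]&\le\frac{2^{tC+O(\sqrt n)}}{|\mathcal M|}\Big\Vert\sum_mF_m\Big\Vert_\infty\\
&\le2^{K+qnC-3C\ell/4}\le2^{-C\ell/2},
\end{align*}
which is \eqref{eq:fake}.

\smallskip\noindent\textbf{Conclusion}:
Since $\ell\ge4\sqrt n/C$, Lemma~\ref{lem:window} applies for large $n$. After $\mathcal R$, its projector accepts $\omega_{t+\ell}$ with probability at least $p'/2$. It accepts $\omega_t\ot\sigma^{\ot\ell}$ with probability at most $2^{k-c_1\sqrt\ell}$. By data processing,
\[r_j\ge\tfrac{p'}2(c_1\sqrt\ell-k)-1.\]
Thus $r_j+k_j=\Omega(\sqrt\ell)$, and \eqref{eq:good} gives \eqref{eq:goal}.
\end{proof}

\subsection{Attenuating the First Hop}
For an invertible state $\nu$, write $\norm A_\nu^2=\tr[\nu^{1/2}A^\dagger\nu^{1/2}A]$. The next lemma gives a channel that lowers the fidelity of the signals only at second order, but contracts observables at first order.

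\begin{lem}\label{lem:att}
Let the first hop be attenuable. There are $c_2>0$ and, for small $\theta>0$, unital completely positive maps $T_\theta$ on the operators on $B$ such that $\sigma_\theta=T_\theta^*(\sigma)=\sigma+O(\theta)$ and:
\begin{enumerate}
\item[(a)] for every letter $x$, the fidelity of $\rho_x$ and $T^*_\theta(\rho_x)$ is $1-O(\theta^2)$;
\item[(b)] if $\tr[\sigma_\theta A]=0$, then $\norm{T_\theta(A)}_\sigma^2\le(1-c_2\theta)\norm A_{\sigma_\theta}^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a basis $J_1,J_2,\dots$ of $\mathcal J$. Put $J_0=(I-\theta\sum_{i\ge1}J_i^\dagger J_i)^{1/2}$ and
\[T_\theta(A)=J_0AJ_0+\theta\sum_{i\ge1}J_i^\dagger AJ_i.\]

(a) The Bures distance between positive operators $\rho,\rho'$ is the least $\norm{X-X'}_2$ with $XX^\dagger=\rho$ and $X'X'^\dagger=\rho'$. Let $\rho=\rho_x$ and $\rho'=\rho+\theta\sum_{i\ge1}J_i\rho J_i^\dagger$. By the definition of $\mathcal J$ they have the same support, so $\norm{J_0\sqrt{\rho'}-\sqrt\rho}_2=O(\theta)$. The operators $T_\theta^*(\rho)$ and $J_0\rho'J_0$ factor through the block rows
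\[\big(J_0\sqrt\rho,\ \sqrt\theta J_i\sqrt\rho\big)_{i\ge1},\qquad\big(J_0\sqrt\rho,\ \sqrt\theta J_0J_i\sqrt\rho\big)_{i\ge1},\]
which differ by $O(\theta^{3/2})$. By the triangle inequality, $\rho$ and $T_\theta^*(\rho)$ are at Bures distance $O(\theta)$. This is (a).

(b) We follow the variational proof of monotonicity~\cite{PW,Petz} and keep track of the deficit. Working entrywise in an eigenbasis of $\nu$, one finds
\[\norm A_\nu^2=\int_0^\infty\!\min_{Y+Z=A}\Big(\tr[\nu Y^\dagger Y]+\frac{\tr[\nu ZZ^\dagger]}s\Big)\frac{ds}{\pi\sqrt s}.\]
The minimizer has entries $Y_{ij}=A_{ij}\nu_i/(\nu_i+s\nu_j)$. Let $Y_s,Z_s$ be the minimizers for $\nu=\sigma_\theta$, and use $T_\theta(Y_s)+T_\theta(Z_s)$ as a decomposition of $T_\theta(A)$. Then
\[\norm A_{\sigma_\theta}^2-\norm{T_\theta(A)}_\sigma^2\ge\int_0^\infty\!\Big(f(Y_s)+\frac{f(Z_s^\dagger)}s\Big)\frac{ds}{\pi\sqrt s},\]
where
\begin{align*}
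f(Y)&=\tr\big[\sigma\big(T_\theta(Y^\dagger Y)-T_\theta(Y)^\dagger T_\theta(Y)\big)\big]\\
&=\theta\sum_{i\ge1}\norm{[Y,J_i]\sqrt\sigma}_2^2+O(\theta^2\norm Y_\infty^2).
\end{align*}
The Kadison--Schwarz inequality gives $f\ge0$, so we may restrict the integral to $s\in[1,2]$. There the minimizers for $\sigma_\theta$ and for $\sigma$ differ by $O(\theta\norm A_\infty)$. The deficit is thus at least $\theta\mathcal E(A)-O(\theta^2\norm A_\infty^2)$, where $\mathcal E$ is the nonnegative quadratic form obtained from the commutator terms and the minimizers for $\sigma$.

Suppose $\mathcal E(A)=0$. Then the minimizers for $\sigma$ satisfy $[Y_s,J_i]=[Z_s^\dagger,J_i]=0$ on $[1,2]$, and hence for all $s>0$, since they are rational in $s$. Now $Y_s\to A$ as $s\to0$ and $Z_s\to A$ as $s\to\infty$. So $A$ commutes with every $J_i$ and $J_i^\dagger$, and by attenuability it is a scalar. Consequently $\mathcal E(A)$ is at least a positive constant times the squared distance from $A$ to the scalars. If $\tr[\sigma_\theta A]=0$, that distance is at least $\norm A_\infty/2$. This proves (b).
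\end{proof}

\subsection{Proof of the Window Lemma}
The proof is a noncommutative version of the low-degree argument for small-set expansion~\cite{OD}. It uses the quantum Efron--Stein decomposition (see~\cite{DFMO}).

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $\theta=\theta_0/\sqrt\ell$ and $T=T_\theta^{\ot\ell}$. By Lemma~\ref{lem:att}(a) and multiplicativity of fidelity, we can fix $\theta_0>0$ so that $\norm{T^*(\rho_x)-\rho_x}_1\le p/8$ for every word $x$.

Let $\kappa$ bound $(\dim B)\norm{\sigma_\theta^{-1}}_\infty$ for all small $\theta$. With $h$ the binary entropy, fix $\gamma\in(0,1/2)$ such that
\begin{equation}\label{eq:gamma}
h(\gamma)+\gamma+\tfrac\gamma2\log\kappa\le C/8.
\end{equation}
Put $w=c_2\theta_0\gamma\sqrt\ell/2$, so that $(1-c_2\theta)^{\gamma\ell}\le2^{-2w}$.

Group the eigenvalues of $-\log\sigma^{\ot\ell}$ into intervals of length $w$. Let $\mathcal P$ be the pinching by the corresponding spectral projectors. Define $\mathcal P_\theta$ in the same way from $\sigma_\theta^{\ot\ell}$. All these maps act trivially on $R$. Set
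\[G_m=\mathcal PT\mathcal P_\theta(F_m),\qquad0\le G_m\le I.\]

\noindent\textbf{The modified test still succeeds}:
By Chebyshev's inequality there is a constant $N$ with the following property. For each word $x$, a sum $\Pi$ of at most $N$ projectors of $\mathcal P$ has probability at least $1-(p/16)^2$ in $\rho_x$. Likewise, a sum $\Pi'$ of at most $N$ projectors of $\mathcal P_\theta$ has this probability in the product state $T^*(\rho_x)$. The pinching inequality, applied twice, gives
\[\mathcal P_\theta T^*\mathcal P(\rho_x)\ge N^{-2}\,\Pi'\,T^*(\Pi\rho_x\Pi)\,\Pi'.\]
By gentle measurement, $\Pi'T^*(\Pi\rho_x\Pi)\Pi'$ is within $3p/8$ of $\rho_x$ in trace norm. Hence \eqref{eq:true} implies
\begin{equation}\label{eq:p1}
\EE\tr[\varrho_mG_m]\ge p_1:=p/(2N^2).
\end{equation}

\noindent\textbf{Decomposition by degree}:
For $S\subseteq[\ell]$, let $\mathcal A_S$ average the sites outside $S$ against $\sigma_\theta$, leaving the identity on those sites. Every operator $X$ on $RB^\ell$ is the sum of its components
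\[X^{=S}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\mathcal A_{S'}(X).\]
The component $X^{=S}$ acts trivially on the sites outside $S$ and has mean zero at each site of $S$. Let $X^\lo$ collect the components with $|S|\le\gamma\ell$, and let $X^\hi$ collect the others. Write $G_m=G'_m+G''_m$, where
\[G'_m=\mathcal PT\big((\mathcal P_\theta F_m)^\lo\big),\qquad G''_m=\mathcal PT\big((\mathcal P_\theta F_m)^\hi\big).\]
Both operators are Hermitian.

\smallskip\noindent\textbf{Low degrees}:
Put $\bar F_m=\mathcal A_\emptyset(F_m)=\mathcal A_\emptyset(\mathcal P_\theta F_m)$, which acts only on $R$. A positive operator $X$ satisfies $X\le(\dim B)\,I_i\ot\tr_iX$ at any site $i$. It is therefore at most $\kappa$ times its average over that site. Thus
\[H=\mathcal PT\mathcal A_{S'}(\mathcal P_\theta F_m)\]
satisfies both $0\le H\le I$ and $H\le\kappa^{|S'|}\bar F_m$. By \eqref{eq:fake} with $\nu=\sigma_\theta^{\ot\ell}$,
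\[\EE\tr[\varrho_mH^2]\le\kappa^{|S'|}2^{-C\ell/2}.\]
The operator $G'_m$ is a signed sum of at most $2^{(h(\gamma)+\gamma)\ell}$ such terms, each with $|S'|\le\gamma\ell$. The triangle inequality and \eqref{eq:gamma} give
\begin{equation}\label{eq:low}
\big(\EE\tr[\varrho_m(G'_m)^2]\big)^{1/2}\le2^{-C\ell/8}\le p_1/4
\end{equation}
for large $\ell$.

\smallskip\noindent\textbf{High degrees}:
Put $E_v=\bigoplus_yE_{v|y}$ and
\[X_v=\mathcal PT\big((\mathcal P_\theta E_v)^\hi\big),\qquad\Gamma=\sum_vX_v^2.\]
The operator $\Gamma$ does not depend on $m$. In each block $y$, $G''_m$ is a sum of at most $2^k$ of the Hermitian operators $X_v$. Hence
\begin{equation}\label{eq:sparse}
(G''_m)^2\le2^k\Gamma.
\end{equation}

Fix a state $\beta$ on $R$. For an invertible state $\nu$ on $B^\ell$, let $X_{ij}$ be the blocks of $X$ in an eigenbasis of $\nu$. These are operators on $R$. Extend the earlier norm to the seminorm
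\[\norm X_\nu^2=\sum_{i,j}\sqrt{\nu_i\nu_j}\,\tr[\beta X_{ij}^\dagger X_{ij}].\]
Replacing $\sqrt{\nu_i\nu_j}$ by $\nu_j$ gives $\tr[(\beta\ot\nu)X^\dagger X]$. For $\nu=\sigma^{\ot\ell}$ or $\sigma_\theta^{\ot\ell}$, the associated pinching does not increase the seminorm. On pinched operators the two expressions differ by a factor of at most $2^{w/2}$.

For product $\nu$, the seminorm comes from a tensor product of inner products. The components $X^{=S}$ are thus orthogonal for $\sigma_\theta^{\ot\ell}$. Their images under $T$ are orthogonal for $\sigma^{\ot\ell}$, because $T_\theta$ is unital and maps operators of mean zero in $\sigma_\theta$ to operators of mean zero in $\sigma$. By Lemma~\ref{lem:att}(b), $T$ multiplies the squared seminorm of $X^{=S}$ by at most $(1-c_2\theta)^{|S|}$. It follows that
\begin{align}
\tr[(\beta\ot\sigma^{\ot\ell})\Gamma]
&\le2^{w/2}\,2^{-2w}\sum_v\norm{\mathcal P_\theta E_v}^2_{\sigma_\theta^{\ot\ell}}\nonumber\\
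&\le2^{-w}\sum_v\tr[(\beta\ot\sigma_\theta^{\ot\ell})(\mathcal P_\theta E_v)^2]\nonumber\\
&\le2^{-w},\label{eq:high}
\end{align}
since $\{\mathcal P_\theta E_v\}$ is a POVM.

\smallskip\noindent\textbf{The projector}:
Let $P=\{\Gamma>2^{-k}(p_1/4)^2\}$. By \eqref{eq:sparse}, $\norm{(I-P)G''_m}_\infty\le p_1/4$. Decompose
\[G_m=PG_m+(I-P)G'_m+(I-P)G''_m.\]
Cauchy--Schwarz, \eqref{eq:p1} and \eqref{eq:low} give
\[p_1\le\big(\EE\tr[\varrho_mP]\big)^{1/2}+p_1/4+p_1/4.\]
So we may take $p'=p_1^2/4$. Finally, \eqref{eq:high} and Markov's inequality give
\[\tr[(\beta\ot\sigma^{\ot\ell})P]\le16p_1^{-2}\,2^{k-w}.\]
For large $\ell$ this is at most $2^{k-c_1\sqrt\ell}$, with $c_1=c_2\theta_0\gamma/4$.
\end{pro f}

\section{Conclusions}\label{sec:concl}
For two c-q hops of equal capacity, the first of them attenuable, the overhead of block Markov coding cannot be avoided. A relay with classical outputs must keep measuring in order to keep its link busy, and every window of length $\ell$ costs order $\sqrt\ell$ bits. Keeping quantum systems for longer than one block does not change the exponent $2/3$. Sending noiseless qubits does, because it lets the relay fall behind without wasting the second hop.

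Several questions remain. The bounds \eqref{eq:upper} and \eqref{eq:lower} differ by a logarithmic factor, which we have not removed. The converse does not cover first hops that fail to be attenuable, such as many linearly dependent sets of pure states, and it would be interesting to know whether positive dispersion is enough. We also do not know the effect of free entanglement between the relay and the receiver, or of noise on the transmitted qubits. The corresponding problem for quantum messages would bear on the latency of one-way quantum repeaters.

\appendix[Proof of the Typicality Bounds]
We prove Lemma~\ref{lem:typ}. Logarithms and inverses of operators are taken on their supports.

\smallskip\noindent\textbf{Variances:}
In a product state $\rho_x$, both $\log\rho_x$ and $\log\sigma^{\ot s}$ have variance $O(s)$. We claim that for any random word $X$ with average output $\omega$,
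\begin{equation}\label{eq:var}
\EE\operatorname{Var}_{\rho_X}(\log\omega)=O(s).
\end{equation}
The maps that average site $i$ against $\rho_{x_i}$ are commuting orthogonal projections for the form $\tr[\rho_xA^\dagger A']$, and their product takes the mean. This yields the Efron--Stein inequality~\cite{DFMO}:
\[\operatorname{Var}_{\rho_x}(H)\le\sum_i\tr[\rho_x(H-H_i)^2]\]
for Hermitian $H$ and $H_i$, with $H_i$ acting trivially on site $i$. Take $H=\ln\omega$ and $H_i=\ln\omega'$, where $\omega'=I_i\ot\tr_i\omega$, and average over $X$.

We bound the $i$th term as in~\cite{DF}. Let $(\lambda_a,|a\rangle)$ and $(\lambda'_b,|b\rangle)$ be the eigenpairs of $\omega$ and $\omega'$. Let $Z$ take the value $\ln(\lambda_a/\lambda'_b)$ with probability $\lambda_a|\langle a|b\rangle|^2$. The $i$th term equals $\EE Z^2$. With $d=\dim B$, the inequality $\omega\le d\omega'$ gives $\EE e^Z=\tr[\omega^2\omega'^{-1}]\le d$. Also $\EE e^{-Z}\le\tr\omega'=d$. Hence $\EE Z^2\le2d$, proving \eqref{eq:var}.

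\smallskip\noindent\textbf{Projections:}
For $i=1,2$, let $\Pi_i$ be a spectral projector of some observable. Suppose that it includes all values, of positive probability in $\rho$, within $8/\delta$ standard deviations of the mean. Chebyshev's inequality gives $\norm{(I-\Pi_i)\sqrt\rho}_2\le\delta/8$, and therefore
\begin{equation}\label{eq:proj}
\norm{\Pi_2\Pi_1\rho\,\Pi_1\Pi_2-\rho}_1\le\delta/2.
\end{equation}

\noindent\textbf{Part (a):}
Apply \eqref{eq:proj} to $-\log\rho_x$ and $-\log\sigma^{\ot s}$. The projected state is at most
\[2^{-S(\rho_x)+O(\sqrt n)}\Pi_2\le2^{D(\rho_x\Vert\sigma^{\ot s})+O(\sqrt n)}\sigma^{\ot s},\]
and $D(\rho_x\Vert\sigma^{\ot s})\le sC$.

\smallskip\noindent\textbf{Part (b):}
Repeat this with $\omega$ in place of $\sigma^{\ot s}$. For the decoder $\{Q_m\}$ we obtain
\[\log(\delta/2)\le D(\rho_{x(m)}\Vert\omega)+a_m+\log\tr[\omega Q_m],\]
where $\EE a_m=O(\sqrt n)$ by \eqref{eq:var}. By concavity, the last term has mean at most $-\log M$. Thus $\log M\le I(X;B^s)+O(\sqrt n)$, and \eqref{eq:golden} gives the claim.

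\smallskip\noindent\textbf{Part (c):}
In the state $\rho_x$, let $g_1(x)$ be the mean of $-\log\omega$ minus $8/\delta$ standard deviations, rounded down. Let $g_2(x)$ be the mean of $-\log\sigma^{\ot s}$ plus $8/\delta$ standard deviations, rounded up. By \eqref{eq:var},
\[\EE[g_2-g_1]=D(\omega\Vert\sigma^{\ot s})+O(\sqrt n).\]
Both are integers of mean absolute value $O(n)$, so $H(g_1,g_2)=O(\log n)$. Apply \eqref{eq:proj} with $\Pi_1=\{\omega\le2^{-g_1}\}$ and $\Pi_2=\{\sigma^{\ot s}\ge2^{-g_2}\}$. Summing over the words with given $(g_1,g_2)$, weighted by their probabilities, and using $\mu_x\le I_V$, we find
\begin{align*}
\tfrac\delta2\Pr(g_1,g_2)&\le\tr[(\Pi_2\Pi_1\omega\,\Pi_1\Pi_2\ot I_V)Q]\\
&\le2^{g_2-g_1}\tr[(\sigma^{\ot s}\ot I_V)Q].
\end{align*}
Taking logarithms and averaging gives
\[D(\omega\Vert\sigma^{\ot s})\ge-\log\tr[(\sigma^{\ot s}\ot I_V)Q]-O(\sqrt n).\]
Together with \eqref{eq:golden}, this proves (c). \hfill$\square$
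\end{document}
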